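\documentclass[onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,dsfont,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}
\newcommand{\T}{\top}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A short proof of the constant and minimum dwell-time stability theorems for linear positive impulsive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short and self-contained proof is given of Briat's theorems on the stability of linear positive impulsive systems under constant and minimum dwell-time. Their central assertion is that a linear program involving a matrix exponential is equivalent to a clock-dependent program that is affine in the system matrices. Both theorems are proved with no additional assumption, by means of a two-term formula that turns any solution of the first program into a solution of the second with that vector as its final value. The formula replaces a step of the original proof that is not valid, and no Perron--Frobenius theory or auxiliary stability theorem is used. The theorems for arbitrary and range dwell-time are recovered in a few lines, and an example shows that the one for maximum dwell-time is false as stated.
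\end{abstract}

\end{frontmatter}

\section{Introduction}

Linear positive systems \cite{Farina} describe quantities that cannot change sign, such as populations or concentrations. On the nonnegative orthant a linear form $V(x)=\lambda^\T x$ with $\lambda>0$ measures the size of the state, so that stability can be certified by linear programming. This note deals with positive systems that flow according to $\dot x=Ax$ and are reset from time to time by $x\mapsto Jx$.

Stability then depends on the dwell-times, that is, on the gaps between impulses. Lower bounds on dwell-times were used for switched systems by Morse \cite{Morse}. Geromel and Colaneri \cite{Geromel} expressed them through Lyapunov inequalities containing matrix exponentials, and a version for positive switched systems appears in \cite{Zappavigna}. Exponentials are awkward when the matrices are uncertain or have to be designed, and they can be removed by letting the Lyapunov function depend on a clock \cite{Allerhand,Briat13}. The relation between the two kinds of conditions is examined in \cite{Xiang} for quadratic functions; see also \cite{XiangLamShen} for positive switched systems.

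For positive impulsive systems this theory is due to Briat \cite{Briat17}. The main result we consider is the minimum dwell-time theorem \cite[Theorem~3.7]{Briat17}, together with the constant dwell-time theorem \cite[Theorem~3.5]{Briat17} on which it is built. Their proof calls on characterizations of stable Metzler and nonnegative matrices, on an equivalence between six systems (Propositions~2.2--2.4 there, stated without proof), and on a kernel criterion from \cite{Fornasini}. The decisive step is to pass from a vector with $\lambda^\T Je^{A\bar T}<\lambda^\T$ to a clock-dependent function $\zeta$. It is carried out by propagating $\lambda$ backwards, which requires $\lambda^\T J<\lambda^\T e^{-A\bar T}$; see \cite[(3.20)--(3.21)]{Briat17}. This does not follow, because $e^{-A\bar T}$ may have negative entries. Example~\ref{ex:free} shows that, under minimum dwell-time, no other choice of $\lambda$ saves the construction.

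The later works known to us do not supply this step. The equivalence is restated without proof in \cite[Theorem~3]{BriatKhammash}. The closest argument is that of \cite[Theorem~6]{Briat18}, which is short but concerns the swapped product $e^{A\bar T}J$. That is a different criterion, and it is infeasible in Example~\ref{ex:free}. The converse result \cite[Lemma~2.7]{Briat20} builds a Lyapunov function for a fixed impulse sequence from an improper integral and a sum over past impulses, without prescribing an end value. The converse theorems of \cite{DellaRossa,BFP} deal with general, rather than linear, Lyapunov functions.

The proof given here propagates $\lambda^\T J$ forwards and adds what is missing at time $\bar T$:
\[
\zeta(\tau)^\T=\lambda^\T Je^{A\tau}+e^{\kappa(\tau-\bar T)}r^\T,\qquad r^\T=\lambda^\T-\lambda^\T Je^{A\bar T},\qquad \kappa\text{ large}.
\]
It is checked by two evaluations and one differentiation. As $\zeta(\bar T)=\lambda$, any further constraint on $\lambda$ is carried along, and so one formula serves both theorems. Stability is read from a direct estimate, and none of the auxiliary results listed above is invoked. We claim novelty only for this construction and the resulting proof. A steep exponential is a classical device for producing strict differential inequalities \cite{Walter}, and the other ingredients are standard or are credited where they occur. The stabilization and switched-system results of \cite{Briat17} are not treated.

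\medskip
\noindent\textbf{Outline.} Section~\ref{sec:prelim} contains the construction. Sections~\ref{sec:cst} and~\ref{sec:min} deduce the two theorems. The remaining dwell-time constraints and two examples, none of which is needed for the main proof, follow in Sections~\ref{sec:other} and~\ref{sec:ex}.

\medskip
\noindent\textbf{Notations.} Inequalities between vectors or matrices, strict or not, hold entry by entry. We write $\one$ for the vector whose entries all equal one and $e_i$ for the $i$-th unit vector. A square matrix is Metzler if it is nonnegative off its diagonal, and Schur stable if its powers tend to zero. Results and equations of \cite{Briat17} are numbered as in its arXiv version.

\section{Preliminaries}\label{sec:prelim}

Throughout, $A\in\mathbb{R}^{n\times n}$ is Metzler, $J\in\mathbb{R}^{n\times n}$ is nonnegative, $\bar T>0$ and
\[
M:=Je^{A\bar T}.
\]
Given times $t_0<t_1<\cdots$ tending to infinity, with dwell-times $T_k:=t_{k+1}-t_k$, the system is
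\begin{equation}\label{eq:syst}
\dot x(t)=Ax(t)\quad(t\ne t_k),\qquad x(t_k^+)=Jx(t_k)\quad(k\ge1),\qquad x(t_0^+)=x(t_0)=x_0\ge0,
\end{equation}
with left-continuous solutions. Thus
\begin{equation}\label{eq:step}
x(t_k+\tau)=e^{A\tau}x(t_k^+)\quad(0<\tau\le T_k),\qquad x(t_{k+1}^+)=Je^{AT_k}x(t_k^+).
\end{equation}
The convention at $t_0$ is that of \cite{Briat18}. It lets the state at the start of a flow interval be any nonnegative vector, as it is in the proofs of \cite{Briat17}.

We begin with the usual comparison principle.

\begin{proposition}\label{prop:comp}
For $s\ge0$, right multiplication by $e^{As}$ preserves the relations $\le$ and $<$ between row vectors. Moreover, if $z:[0,s]\to\mathbb{R}^n$ is differentiable and $z^\T A\le\dot z^\T$, then $z(0)^\T e^{As}\le z(s)^\T$.
\end{proposition}
\begin{proof}
If $A+cI\ge0$, the exponential series gives $e^{As}=e^{-cs}e^{(A+cI)s}\ge e^{-cs}I$, whence the first claim. The second holds because $\tau\mapsto z(\tau)^\T e^{A(s-\tau)}$ has derivative $(\dot z^\T-z^\T A)e^{A(s-\tau)}\ge0$.
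\end{proof}

In particular, the solutions of \eqref{eq:syst} are nonnegative. The next result is the heart of the proof.

\begin{proposition}[Lifting with a prescribed end value]\label{prop:lift}
For each $\lambda\in\mathbb{R}^n$, the assertions below are equivalent.
\begin{enumerate}[(a)]
\item $\lambda^\T M<\lambda^\T$.
\item Some differentiable $\zeta:[0,\bar T]\to\mathbb{R}^n$ with $\zeta(\bar T)=\lambda$ and some $\eps>0$ satisfy
\begin{equation}\label{eq:zeta}
\zeta^\T A-\dot\zeta^\T\le0\ \text{ on }[0,\bar T],\qquad \zeta(\bar T)^\T J-\zeta(0)^\T+\eps\one^\T\le0.
\end{equation}
\item Some differentiable $\xi:[0,\bar T]\to\mathbb{R}^n$ with $\xi(0)=\lambda$ and some $\eps>0$ satisfy
\begin{equation}\label{eq:xi}
\xi^\T A+\dot\xi^\T\le0\ \text{ on }[0,\bar T],\qquad \xi(0)^\T J-\xi(\bar T)^\T+\eps\one^\T\le0.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The substitution $\xi(\tau)=\zeta(\bar T-\tau)$ exchanges (b) and (c). In (b), a suitable $\eps$ exists exactly when $\lambda^\T J<\zeta(0)^\T$.

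\noindent\textbf{Proof of (b) $\Rightarrow$ (a):} As in \cite{Briat17}, comparison (Proposition~\ref{prop:comp}) gives $\lambda^\T Je^{A\bar T}<\zeta(0)^\T e^{A\bar T}\le\lambda^\T$.

\noindent\textbf{Proof of (a) $\Rightarrow$ (b):} The vector $r^\T:=\lambda^\T-\lambda^\T M$ is positive, so $\kappa r^\T>r^\T A$ for some scalar $\kappa$. Set
\begin{equation}\label{eq:formula}
\zeta(\tau)^\T:=\lambda^\T Je^{A\tau}+e^{\kappa(\tau-\bar T)}r^\T.
\end{equation}
Then
\[
\zeta(\bar T)=\lambda,\qquad \zeta(0)^\T-\lambda^\T J=e^{-\kappa\bar T}r^\T>0,\qquad \dot\zeta^\T-\zeta^\T A=e^{\kappa(\tau-\bar T)}(\kappa r^\T-r^\T A)>0,
\]
which is (b).
\end{proof}

\section{Stability of linear positive impulsive systems}\label{sec:stab}

The statements in the theorems below carry the same letters as in \cite{Briat17}. We always write $V(x)=\lambda^\T x$.

\subsection{Stability under constant dwell-time}\label{sec:cst}

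Suppose first that $T_k=\bar T$ for every $k$.

\begin{theorem}[{Constant dwell-time, \cite[Theorem~3.5]{Briat17}}]\label{th:cst}
For $A$ Metzler, $J\ge0$ and $\bar T>0$, the assertions below are equivalent.
\begin{enumerate}[(a)]
\item The system \eqref{eq:syst} with $T_k\equiv\bar T$ is asymptotically stable.
\item For some vectors $\lambda,\mu>0$, every solution satisfies $V(x(t_{k+1}^+))-V(x(t_k^+))\le-\mu^\T x(t_k^+)$ for all $k\ge0$.
\item Some $\lambda>0$ satisfies $\lambda^\T(M-I)<0$; equivalently, $M$ is Schur stable.
\item Some $\lambda>0$ satisfies $(M-I)\lambda<0$; equivalently, $M^\T$ is Schur stable.
\item Some differentiable $\zeta$ with $\zeta(\bar T)>0$ and some $\eps>0$ satisfy \eqref{eq:zeta}.
\item Some differentiable $\xi$ with $\xi(0)>0$ and some $\eps>0$ satisfy \eqref{eq:xi}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:lift}, each of (e) and (f) is equivalent to the inequality in (c). So is (b), which by \eqref{eq:step} says that $\lambda^\T(M-I)\le-\mu^\T$. It remains to see that (a) and the inequalities in (c) and (d) each amount to $M^k\to0$.

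For (a), this follows from $x(t_k^+)=M^kx_0$ and the boundedness of $e^{A\tau}$ on $[0,\bar T]$. The inequality in (c) gives $\lambda^\T M\le\rho\lambda^\T$ for some $\rho\in(0,1)$. Since $M\ge0$, we get $\lambda^\T M^k\le\rho^k\lambda^\T$ and $M^k\to0$. Conversely, if $M^k\to0$, take $m\ge1$ with $\one^\T M^m<\one^\T$. Then $\lambda^\T:=\one^\T(I+M+\dots+M^{m-1})$ is positive and $\lambda^\T(M-I)=\one^\T(M^m-I)<0$. For (d), replace $M$ by $M^\T$.
\end{proof}

\subsection{Stability under minimum dwell-time}\label{sec:min}

We now allow all sequences with $T_k\ge\bar T$. The proof does not use Theorem~\ref{th:cst}, and the dwell-times need not be bounded above.

\begin{theorem}[{Minimum dwell-time, \cite[Theorem~3.7]{Briat17}}]\label{th:min}
For $A$ Metzler, $J\ge0$ and $\bar T>0$, the assertions below are equivalent.
\begin{enumerate}[(a)]
\item For some vectors $\lambda,\mu,\nu>0$, every solution of \eqref{eq:syst} whose dwell-times are at least $\bar T$ satisfies, for all $k\ge0$,
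\[
\dot V(x(t))\le-\mu^\T x(t)\ \text{ on }(t_k,t_{k+1}),\qquad V(x(t_{k+1}^+))-V(x(t_k^+))\le-\nu^\T x(t_k^+).
\]
\item Some $\lambda>0$ satisfies $\lambda^\T A<0$ and $\lambda^\T Je^{A\theta}<\lambda^\T$ for all $\theta\ge\bar T$.
\item Some $\lambda>0$ satisfies $\lambda^\T A<0$ and $\lambda^\T M<\lambda^\T$.
\item The matrices $A$ and $M-I$ have a common linear copositive Lyapunov function.
\item The matrix $G:=\begin{bmatrix}I&-A&-(M-I)\end{bmatrix}$ satisfies $\ker G\cap\mathbb{R}^{3n}_{\ge0}=\{0\}$.
\item Some differentiable $\zeta$ with $\zeta(\bar T)>0$, $\zeta(\bar T)^\T A<0$ and some $\eps>0$ satisfy \eqref{eq:zeta}.
\item Some differentiable $\xi$ with $\xi(0)>0$, $\xi(0)^\T A<0$ and some $\eps>0$ satisfy \eqref{eq:xi}.
\end{enumerate}
When they hold, the system \eqref{eq:syst} is asymptotically stable under minimum dwell-time $\bar T$. More precisely, for $\lambda$ as in (c) there is an $\alpha>0$ such that, whenever all $T_k\ge\bar T$,
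\begin{equation}\label{eq:decay}
V(x(t))\le e^{-\alpha(t-t_0)}V(x_0),\qquad t\ge t_0.
\end{equation}
\end{theorem}
\begin{proof}
Statement (d) is (c) by definition. By Proposition~\ref{prop:lift}, each of (f) and (g) is equivalent to (c), with $\lambda=\zeta(\bar T)=\xi(0)$.

\noindent\textbf{Proof of (a) $\Rightarrow$ (b) $\Rightarrow$ (c):} In (a), take $k=0$, $x_0=e_i$, $T_0=\theta$, and let $t\downarrow t_0$. This gives the $i$-th entries of the inequalities in (b). For (c), set $\theta=\bar T$.

\noindent\textbf{Proof of (c) $\Rightarrow$ (a) and \eqref{eq:decay}:} We split the exponential at $\bar T$, as in \cite{Geromel,Briat17}, while keeping track of a rate. Choose $\alpha>0$ so small that $\lambda^\T A\le-\alpha\lambda^\T$ and $\lambda^\T M\le e^{-\alpha\bar T}\lambda^\T$. Proposition~\ref{prop:comp} with $z(\tau)=e^{-\alpha\tau}\lambda$ yields
\[
\lambda^\T e^{As}\le e^{-\alpha s}\lambda^\T\quad(s\ge0),\qquad\text{and so}\qquad
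\lambda^\T Je^{A\theta}=\lambda^\T Me^{A(\theta-\bar T)}\le e^{-\alpha\theta}\lambda^\T\quad(\theta\ge\bar T).
\]
Hence (a) holds with $\mu=\alpha\lambda$ and $\nu=(1-e^{-\alpha\bar T})\lambda$. Applying the two bounds along \eqref{eq:step} gives \eqref{eq:decay}, and stability follows because $x(t)\ge0$ and $\lambda>0$.

\noindent\textbf{Proof of (c) $\Leftrightarrow$ (e):} Statement (c) says that $\lambda^\T G>0$ for some $\lambda\in\mathbb{R}^n$, so this is Gordan's alternative \cite{Gordan}, whose proof we recall. If $\lambda^\T G>0$, then $Gy=0$ and $y\ge0$ force $y=0$. Conversely, under (e) the convex hull of the columns of $G$ does not contain the origin. Its point $\lambda$ of least Euclidean norm then satisfies $\lambda^\T g\ge\lambda^\T\lambda>0$ for every column $g$.
\end{proof}

\begin{remark}[Positive and polynomial solutions]
For $\lambda>0$, the function \eqref{eq:formula} is entire, is positive on $[0,\bar T]$, and satisfies the flow and jump inequalities strictly. Its Taylor polynomials at $\bar T$ have the same end value and converge to it in $C^1([0,\bar T])$. In both theorems one may therefore require $\zeta$ and $\xi$ to be polynomial and positive on $[0,\bar T]$ without loss.
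\end{remark}

\subsection{Stability under arbitrary, maximum and range dwell-time}\label{sec:other}

The other three stability theorems for impulsive systems in \cite{Briat17} are discussed here for completeness.

\begin{remark}[Arbitrary dwell-time]
Theorem~3.1 of \cite{Briat17} asserts that statements (c) and (e) of Theorem~\ref{th:min}, with $J$ in place of $M$, are equivalent and imply stability for all impulse sequences. The proof of the equivalence is unchanged. Under (c), $V$ decays at a rate $\alpha>0$ along the flow and does not increase at the jumps, so \eqref{eq:decay} holds for every sequence.
\end{remark}

\begin{remark}[Maximum dwell-time]
Theorem~3.9 of \cite{Briat17} is the analogue of Theorem~\ref{th:min} for $T_k\le\bar T$, with $\lambda^\T A>0$ in place of $\lambda^\T A<0$. The proof above, with the sign of $A$ changed in $G$, shows that its statements (c)--(g) are equivalent. They imply neither its statement (b) nor stability; see Example~\ref{ex:max}. The swapped conditions $\lambda>0$, $\lambda^\T A>0$, $\lambda^\T e^{A\bar T}J<\lambda^\T$ of \cite[Remark~3.10]{Briat17} do imply stability. Indeed, $\lambda^\T e^{A\theta}$ is then nondecreasing in $\theta\ge0$, so $\lambda^\T e^{A\theta}J\le\rho\lambda^\T$ on $[0,\bar T]$ for some $\rho<1$. Thus $V(x(t_k))$ decays geometrically, and the growth between impulses is uniformly bounded.
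\end{remark}

The range dwell-time theorem involves the swapped product, for which a solution of $\dot\zeta^\T=\zeta^\T A$ is enough, as in \cite{Briat17,Briat18}.

\begin{theorem}[{Range dwell-time, \cite[Theorem~3.12]{Briat17}}]
For $A$ Metzler, $J\ge0$ and $\Theta=[T_{min},T_{max}]\subset(0,\infty)$, the assertions below are equivalent.
\begin{enumerate}[(a)]
\item For some vectors $\lambda,\mu>0$, one has $V(e^{A\theta}Jx)-V(x)\le-\mu^\T x$ for all $x\ge0$ and $\theta\in\Theta$.
\item Some $\lambda>0$ satisfies $\lambda^\T(e^{A\theta}J-I)<0$ for all $\theta\in\Theta$.
\item Some differentiable $\zeta:[0,T_{max}]\to\mathbb{R}^n$ with $\zeta(0)>0$ and some $\eps>0$ satisfy $\zeta^\T A-\dot\zeta^\T\le0$ on $[0,T_{max}]$ and $\zeta(\theta)^\T J-\zeta(0)^\T+\eps\one^\T\le0$ for all $\theta\in\Theta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under (b), compactness gives $\lambda^\T(e^{A\theta}J-I)\le-\eps\one^\T$ on $\Theta$ for some $\eps>0$. This yields (a) with $\mu=\eps\one$ and (c) with $\zeta(\tau)^\T=\lambda^\T e^{A\tau}$. Taking $x=e_i$ in (a) gives (b). Under (c), Proposition~\ref{prop:comp} gives $\zeta(0)^\T e^{A\theta}J\le\zeta(\theta)^\T J<\zeta(0)^\T$, which is (b).
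\end{proof}

\subsection{Examples}\label{sec:ex}

\begin{example}[Minimum dwell-time: a correction term is needed]\label{ex:free}
Let
\[
A=\begin{bmatrix}-2&1\\1&-2\end{bmatrix},\qquad J=\frac{5\sqrt2}{4}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \bar T=\frac{\log2}{2},
\]
so that
\[
e^{A\bar T}=\frac1{4\sqrt2}\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad
e^{-A\bar T}=\frac{\sqrt2}{2}\begin{bmatrix}3&-1\\-1&3\end{bmatrix},\qquad
M=\frac1{16}\begin{bmatrix}15&5\\0&0\end{bmatrix}.
\]
Statement (c) of Theorem~\ref{th:min} holds with $\lambda=\one$. Here $r^\T=(1,11)/16$ and $r^\T A=(9,-21)/16$, so \eqref{eq:formula} with $\kappa=10$ satisfies (f).

No function of the form $\zeta(\tau)^\T=\lambda^\T e^{A(\tau-\bar T)}$, the form used in \cite{Briat17}, satisfies (f). The first entry of its jump inequality requires $\frac54\lambda_1<\frac12(3\lambda_1-\lambda_2)$, that is, $\lambda_1>2\lambda_2$. The second entry of $\lambda^\T A<0$ requires $\lambda_1<2\lambda_2$. The swapped criterion of \cite[Theorem~6]{Briat18} is infeasible as well, since it combines $\lambda>0$ and $\lambda^\T A<0$ with $\lambda^\T e^{A\bar T}J<\lambda^\T$, which requires $\lambda_1>5\lambda_2$.
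\end{example}

\begin{example}[Maximum dwell-time: a counterexample]\label{ex:max}
Let
\[
A=\begin{bmatrix}-1&0\\2&1\end{bmatrix},\qquad J=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad\bar T=1,\qquad\text{so that}\qquad Je^{A\theta}=\begin{bmatrix}2e^{-\theta}&0\\0&0\end{bmatrix}.
\]
We have $\one^\T A=\one^\T>0$ and $\one^\T M=(2/e,0)<\one^\T$, so statement (c) of \cite[Theorem~3.9]{Briat17} holds. For the admissible dwell-times $T_k\equiv1/2$ and $x_0=e_1$, however, $x(t_k^+)=(2/\sqrt e)^ke_1$ is unbounded.
\end{example}

\section{Conclusion}

The constant and minimum dwell-time theorems of \cite{Briat17} have been derived from the comparison principle and the formula \eqref{eq:formula}. The argument also identifies the feasible sets: the end values of the clock-dependent solutions are exactly the solutions of the finite-dimensional program. It is specific to a single jump matrix. With several jump matrices, as in the impulsive form of a switched system, one function must meet several jump inequalities at once, and that case calls for a separate study.

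\end{document}
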